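\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathsf{D}}

\title{Exact Conditions for Universal Consistency of Randomized Allocation with Delayed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arya and Yang proved strong consistency of an $\epsilon$-greedy histogram rule for contextual bandits with delayed rewards, using continuous mean rewards and a regular covariate density. We determine the cost of removing both hypotheses. With one covariate, polynomially shrinking bins and stochastically nondecreasing delays, the rule is universally consistent if and only if its exploration probabilities satisfy $\sum_n\pi_n/n=\infty$ and a nonvanishing share of the observed rewards is recent. With three or more covariates, no sequence $\pi_n\downarrow0$ is enough, even without delays.
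\end{abstract}

\section{Introduction}

Bandit problems with covariates go back to \citet{woodroofe1979}. A physician sees the covariates of each patient, chooses a treatment, and learns the outcome of that treatment only. \citet{yang2002} proposed a simple nonparametric solution. Fit a regression estimate for each treatment, usually give the one that looks best, and give each of the others with a probability $\pi_n$ that decreases to zero. Regret bounds for rules of this kind were obtained by \citet{qian2016} and \citet{arya2023}.

Outcomes often arrive after further patients have been treated \citep{dudik2011,joulani2013}. \citet{arya2020} showed that the histogram version of the rule tolerates very long delays. If $h_n$ is the bin width and $Q_n$ is the expected number of available rewards, then $h_n^d\pi_n^2Q_n/\log n\to\infty$ gives strong consistency. \citet{arya2021} extended this to tuning sequences driven by the number of observed rewards. These proofs use a covariate density bounded away from zero and infinity, and continuity of the mean rewards.

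In ordinary regression neither hypothesis is needed, since local averages are universally consistent \citep{stone1977,gyorfi2002}. Universally consistent bandit rules also exist, but those of \citet{blanchard2023} are built differently, from adversarial bandit algorithms. For nearest neighbors under adaptive sampling, positive results were given by \citet{dasgupta2012} and \citet{bhattacharjee2025}. The latter assume uniformly absolutely continuous sampling, which can fail for a rarely chosen arm. On the negative side, \citet{krishnamurthy2021} showed that a bandit rule with a fixed misspecified model can be misled by the data it collects. We know of no result that decides whether the histogram rule, whose approximation error vanishes, is universally consistent.

We answer this question for bin widths $1/\lceil n^a\rceil$. With one covariate, either hypothesis can be dropped at no cost. For stochastically nondecreasing delays, both can be dropped exactly when two new conditions hold. The first is $\sum_n\pi_n/n=\infty$, which admits $\pi_n=1/\log n$ and excludes $1/\log^2n$ and every polynomial schedule. The second concerns the age of the observed rewards. Losing all but about $\sqrt n$ of the first $n$ rewards can be harmless, whereas delaying the $j$th reward by $j/100$ rounds destroys universal consistency for every schedule. With three covariates, universal consistency fails for every schedule even when there are no delays. The failures come from confounding inside a bin, including a self-sustaining form of the paradox of \citet{simpson1951}.

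\section{Problem setup}

There are $\ell\ge2$ arms. The covariates $X_1,X_2,\ldots$ have a common law $\mu$ on $[0,1]^d$. Pulling arm $i$ in round $j$ produces $Y_{i,j}=f_i(X_j)+\epsilon_{i,j}$, where $f_i:[0,1]^d\to[0,1]$ is Borel and $\E\epsilon_{i,j}=0$. We write $f^*=\max_if_i$ and assume $\int f^*d\mu>0$. The reward is revealed at time $j+d_j$, where $d_j\in[0,\infty]$ and $G_j(t)=P(d_j\le t)$. The covariates, error vectors, delays and auxiliary randomization are all mutually independent. Set
\[
g_{j,n}=G_j(n-1-j),\qquad Q_n=\sum_{j<n}g_{j,n},\qquad \gamma_{j,n}=g_{j,n}/Q_n .
\]
Thus $Q_n$ is the expected number of rewards available in round $n$, and $\gamma_{j,n}$ is the share due to round $j$. If a rule $\delta$ pulls the arms $I_1,I_2,\ldots$, put
\[
R_n(\delta)=\frac{\sum_{j\le n}f_{I_j}(X_j)}{\sum_{j\le n}f^*(X_j)} .
\]

\begin{definition}
Strong consistency means that $R_n(\delta)\to1$ almost surely. For given laws of the delays and errors, $\delta$ is universally consistent if it is strongly consistent for all $\mu$ and $f_1,\ldots,f_\ell$ as above.
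\end{definition}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\D_x$ is the unit mass at $x$.

\section{The allocation strategy}

Grid $m$ divides $[0,1]$ into the intervals $[(l-1)/m,l/m)$, the last one being closed. Its bins are the $d$-fold products of these intervals. Round $n$ uses grid $m_n=1/h_n$, and $B_n(x)$ is the bin containing $x$. The following is the rule $\delta_\pi$ of \citet{arya2020}, with each estimate indexed by the round in which it is used.

\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Pull the arms cyclically until each has returned a reward. We assume that this ends almost surely.
\item \textbf{Estimate.} Let $\hat f_{i,n}(x)$ be the average of the rewards $Y_{i,j}$ with $I_j=i$, $X_j\in B_n(x)$ and $j+d_j\le n-1$. The \emph{greedy arm} $\hat i_n(x)$ maximizes $\hat f_{i,n}(x)$.
\item \textbf{Select and pull.} Give probability $\pi_n$ to each arm other than $\hat i_n(X_n)$, and the remaining probability to $\hat i_n(X_n)$. Return to Step 2 for the next round.
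\end{enumerate}

Empty averages are zero and ties go to the smallest index. Any other convention that keeps $\hat i_n$ constant on bins gives the same results.

\subsection{Consistency of the strategy}

\textbf{Assumption 1.} For some $v,c>0$, $\E|\epsilon_{i,j}|^k\le k!\,v^2c^{k-2}/2$ for all $i,j$ and $k\ge2$.

\textbf{Assumption 2.} We have $m_n=\lceil n^a\rceil$ with $0<a<1$, $1/\ell\ge\pi_n\downarrow0$, and
\begin{equation}\label{AY}
h_n^d\pi_n^2Q_n/\log n\to\infty .
\end{equation}

\textbf{Assumption 3.} The delays are stochastically nondecreasing: $G_1\ge G_2\ge\cdots$.

Assumption 1 and \eqref{AY} are taken from \citet{arya2020}. Assumption 3 covers identically distributed delays, including no delay. With \eqref{AY} it guarantees that Step 1 ends, since $\sum_jP(d_j<\infty)$ then diverges along each residue class modulo $\ell$.

We first remove the two regularity hypotheses one at a time.

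\begin{theorem}\label{one}
Under Assumptions 1 and 2, $\delta_\pi$ is strongly consistent if (a) the $f_i$ are continuous, or (b) $d=1$ and $\mu$ has a density bounded away from zero and infinity.
\end{theorem}

The proof is in Appendix \ref{app:one}. Removing both leads to a condition on exploration and a condition on the freshness of the data:
\begin{gather}
\sum_{n\ge1}\frac{\pi_n}{n}=\infty,\tag{E}\\
\liminf_{n\to\infty}\sum_{\theta n\le j<n}\gamma_{j,n}>0\quad\text{for every }\theta\in(0,1).\tag{F}
\end{gather}

\begin{theorem}\label{main}
Let Assumptions 1--3 hold. For $d=1$, the rule $\delta_\pi$ is universally consistent if and only if (E) and (F) hold. Both conditions are necessary in every dimension, in the following sense.
\begin{enumerate}[(a)]
\item If (F) fails, there is an instance with $\liminf R_n(\delta_\pi)<1$ almost surely.
\item If (F) holds and (E) fails, then for every $\eta>0$ there is an instance in which arm 2 is strictly best at every covariate value and $P(\limsup R_n(\delta_\pi)\le\eta)>0$.
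\end{enumerate}
\end{theorem}

\begin{theorem}\label{three}
Let $d\ge3$, let Assumptions 1 and 2 hold, and let the delays be identically distributed, for example all zero. Then the instances described in Theorem \ref{main}(b) exist, however slowly $\pi_n$ decreases.
\end{theorem}

\section{The histogram method}

The chance that a reward enters the average for arm $i$ varies across a bin, because earlier grids divided that bin. Let $p_{i,j}(y)$ be the probability of pulling arm $i$ in round $j$, given the past and $X_j=y$. Define
\[
w_{i,n}(y)=\sum_{j<n}\gamma_{j,n}p_{i,j}(y),\qquad
\tilde f_{i,n}(x)=\frac{\int_{B_n(x)}f_iw_{i,n}\,d\mu}{\int_{B_n(x)}w_{i,n}\,d\mu}.
\]

\begin{lemma}\label{fluid}
Assume \eqref{AY} and Assumption 1. Consider any allocation rule with $p_{i,j}\ge\pi_j$ for all $i$ after an almost surely finite time. With probability one, $w_{i,n}\ge\pi_n/2$ for all large $n$, and for every $c>0$,
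\[
\sup\{|\hat f_{i,n}(x)-\tilde f_{i,n}(x)|:\ \mu(B_n(x))\ge ch_n^d\}\to0 .
\]
\end{lemma}

The proof is in Appendix \ref{app:fluid}. We record some further facts. The strong law for bounded martingale differences and $\pi_n\to0$ give, under $\delta_\pi$,
\begin{equation}\label{reward}
R_n(\delta_\pi)\int f^*d\mu-\int\frac1n\sum_{j\le n}f_{\hat i_j(x)}(x)\,d\mu(x)\to0\quad\text{a.s.}
\end{equation}
Grid $m$ is used in $(1+o(1))m^{1/a-1}/a$ rounds. We group the rounds into blocks
\[
N_k=\{n:2^k<m_n\le2^{k+1}\},
\]
so that $cn\le|N_k|\le Cn$ for $n\in N_k$. Write $\gamma_n(A)=\sum_{j\in A,\,j<n}\gamma_{j,n}$ and $\bar\pi_n=\sum_{j<n}\gamma_{j,n}\pi_j$. Since $\gamma_{j,n}\le1/Q_n$, we have $\pi_n\le\bar\pi_n\to0$.

Under Assumption 3, $\gamma_{j,n}$ is nonincreasing in $j$. Hence $\gamma_n$ is a mixture of the uniform laws on $\{1,\ldots,t\}$, $t<n$. If (F) also holds, then for each $\theta<1$ and all large $n$,
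\begin{equation}\label{fresh}
\gamma_{j,n}\ge c_\theta/n\qquad\text{for all }j\le\theta n .
\end{equation}

\subsection{Selection bias in a small interval}

Let $d=1$ and fix $x$. A fraction with denominator $b$ belongs to one grid in $b$, so fractions with small denominators need separate treatment. Call a fraction in $(0,1)$ \emph{$k$-simple} if its reduced denominator is at most $k^2$. For large $k$, at most one of them lies within $2^{-k}$ of $x$. If there is one, call it $r_k$, call its denominator $b_k$, and put
\[
H_k=[r_k,x]\ \text{ if }r_k\le x,\qquad H_k=[x,r_k)\ \text{ if }x<r_k .
\]
Otherwise put $b_k=1$ and $H_k=\{x\}$. A round $n\in N_k$ is \emph{straddling} if $r_k$ exists and is interior to $B_n(x)$. In that case $H_k\subset B_n(x)$. Let $\psi_n(x)=b_k$ if $r_k$ is an endpoint of $B_n(x)$, and $\psi_n(x)=1$ otherwise.

\begin{lemma}\label{bias}
Let $d=1$ and let Assumptions 1--3 hold. With probability one, for $\mu$-almost every $x$ there are numbers $V_n\ge0$ and $\omega_n\to0$ such that
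\[
\sum_k\xi_k<\infty,\qquad\text{where }\ \xi_k=\frac1{|N_k|}\sum_{n\in N_k}\psi_n(x)V_n,
\]
and, for all large $k$, all $n\in N_k$ and all $i$,
\[
|\hat f_{i,n}(x)-f_i(x)|\le\frac{V_n}{w_{i,n}(x)}+\omega_n+\frac{\omega_n\,I\{n\text{ is straddling}\}}{b_k\inf_{H_k}w_{i,n}} .
\]
\end{lemma}

The proof is in Appendix \ref{app:bias}. Apart from the term due to $r_k$, the lemma says that only a summable amount of bias is available over all blocks. Under (E), exploration must outweigh it in some block. We show that (F) then makes the recovery permanent.

\subsection{Allocation with histogram estimates}

\begin{proof}[\textbf{Proof of sufficiency in Theorem \ref{main}}]
Fix a sample path and a point $x$ for which Lemmas \ref{fluid} and \ref{bias} hold. Let $u_k$ be the fraction of rounds in $N_k$ whose greedy arm at $x$ is suboptimal. By \eqref{reward} and dominated convergence, it suffices to prove $u_k\to0$. We may assume that some arm is suboptimal at $x$.

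Let $3\eta$ be the smallest positive value of $f^*(x)-f_i(x)$. Call arm $i$ \emph{accurate} in round $n$ if $|\hat f_{i,n}(x)-f_i(x)|\le\eta$. If the greedy arm and some optimal arm are both accurate, the greedy arm is optimal. For each fixed $\kappa>0$ and all large $k$, Lemma \ref{bias} gives the following implication.
\begin{quote}
$(*)$ Suppose that $n\in N_k$ is not straddling, or that $\inf_{H_k}w_{i,n}\ge\kappa/b_k$. If arm $i$ is inaccurate in round $n$, then $V_n\ge\eta w_{i,n}(x)/2$.
\end{quote}

\emph{Part 1: the greedy arm is inaccurate in only $o(|N_k|)$ rounds of $N_k$.}
Otherwise there are $\lambda>0$, an arm $i$ and, for infinitely many $k$, a set $A\subset N_k$ of at least $\lambda|N_k|$ rounds in which $i$ is greedy and inaccurate. We may assume that either all or none of these rounds are straddling.

If $j$ is in the first third of $A$ and $n$ is in the last third, then $j\le\theta n$ for a fixed $\theta<1$. Also $p_{i,j}\ge1/2$ on $B_j(x)$. By \eqref{fresh}, $w_{i,n}(x)\ge\kappa$ for a fixed $\kappa>0$. In the straddling case this bound holds on all of $H_k$. So $(*)$ gives $V_n\ge\eta\kappa/2$ on the last third of $A$, contradicting $\xi_k\to0$.

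\emph{Part 2: $\liminf u_k=0$.}
Let $\pi^{(k)}=\min_{n\in N_k}\pi_n$. By (E) and monotonicity, $\sum_k\pi^{(k)}=\infty$. We can therefore work along a subsequence on which $\xi_k=o(\pi^{(k)})$. Fix $\lambda\in(0,1/4)$, and call $n\in N_k$ \emph{late} if $m_n>(1+2\lambda)2^k$. We claim that for some optimal arm $i$ and some $\kappa>0$ not depending on $k$,
\begin{equation}\label{claim}
\inf_{H_k}w_{i,n}\ge\kappa/b_k\quad\text{in every late straddling round }n .
\end{equation}
Assume that there is such a round, and let
\[
T=\{j\in N_k:\ m_j\le(1+\lambda)2^k,\ b_k\mid m_j\}.
\]
As $b_k\le k^2$, we have $|T|\ge c\lambda|N_k|/b_k$. For $j\in T$, the existence of a late straddling round gives $|x-r_k|<1/m_j$, so $r_k$ is an endpoint of $B_j(x)$. Thus $j$ is not straddling, $\psi_j(x)=b_k$, and $H_k\subset B_j(x)$.

By $(*)$ and $w_{i,j}\ge\pi^{(k)}/2$, the number of rounds of $T$ in which some arm is inaccurate is at most
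\[
\frac{4\xi_k|N_k|}{\eta\pi^{(k)}b_k}=o(|T|).
\]
Hence one optimal arm $i$ is greedy in at least $|T|/(2\ell)$ rounds of $T$. These rounds satisfy $j\le\theta n$ for all late $n$, with $\theta=\theta(\lambda)<1$. Now \eqref{fresh} yields \eqref{claim}.

By \eqref{claim} and $(*)$, arm $i$ is inaccurate in at most $4\xi_k|N_k|/(\eta\pi^{(k)})=o(|N_k|)$ late rounds. With Part 1 this gives $u_k\le C\lambda+o(1)$ along the subsequence, where $C$ depends only on $a$. Let $\lambda\downarrow0$.

\emph{Part 3: $u_k\to0$.}
Consider the rounds $j\in N_{k-1}$ with $m_j\le\frac34 2^k$, for which $m_j|H_k|\le3/4$. If $r_k\le x$, then $H_k\subset B_j(x)$ whenever the fractional part of $m_jr_k$ is less than $1/4$. If $x<r_k$, the same holds with $-m_jr_k$. In either case at least a quarter of the residues of $m_j$ modulo $b_k$ qualify. If $r_k$ does not exist, the inclusion always holds. So for a fixed $c_0>0$ and all large $k$, at least $2c_0|N_{k-1}|$ of these rounds have $H_k\subset B_j(x)$.

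Suppose $u_{k-1}\le c_0$. Then one optimal arm $i$ is greedy in at least $c_0|N_{k-1}|/\ell$ of those rounds. By \eqref{fresh} with $\theta=(3/4)^{1/a}$, we have $\inf_{H_k}w_{i,n}\ge\kappa$ for all $n\in N_k$, with $\kappa>0$ fixed. Part 1 and $(*)$ give
\[
u_k\le2\xi_k/(\eta\kappa)+o(1).
\]
The right side tends to zero along all $k$, so it is eventually below $c_0$. Part 2 provides an arbitrarily late block from which to start the induction.
\end{proof}

\subsection{Effects of the exploration probabilities}

In this subsection Assumptions 1--3 and (F) hold. Take a point $x_0$ and a finite measure $\nu$ with $\nu(\{x_0\})=0$ and $\nu\ge\mathrm{Leb}$, the Lebesgue measure on $[0,1]^d$. Let $\mu$ be the equal mixture of $\D_{x_0}$ and normalized $\nu$. For $0<\eta<1$, set
\begin{equation}\label{instance}
(f_1,f_2)=(\eta/2,\,1)\ \text{ at }x_0,\qquad (f_1,f_2)=(0,\,\eta/4)\ \text{ elsewhere},
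\end{equation}
and $f_i=0$ for $i>2$. Arm 2 is best everywhere. It nevertheless looks worse in $B_n(x_0)$ if its sample there consists mostly of neighbors of $x_0$. Those neighbors receive arm 2 whenever the grid separates them from $x_0$. Their weight is measured by
\[
\sigma_n(y)=\gamma_n\{j:y\notin B_j(x_0)\},\qquad \Lambda_n=\int_{B_n(x_0)}\sigma_n\,d\nu .
\]

\begin{lemma}\label{trap}
Let $U$ be a deterministic set of rounds of density zero. If $\bar\pi_n+\gamma_n(U)=o(\Lambda_n)$ as $n\to\infty$ outside $U$, then $P(\limsup R_n(\delta_\pi)\le\eta)>0$ for the instance \eqref{instance}.
\end{lemma}

\begin{proof}
Modify Step 3 so that, in rounds outside $U$, arm 1 gets the large probability on $B_n(x_0)$ regardless of the estimates. Let $P'$ be the resulting law. Every bin has mass at least $ch_n^d$, so Lemma \ref{fluid} applies to all bins. Hence, $P'$-almost surely, there is a time $n_*$ after which initialization is over and $p_{2,n}\ge1/2$ outside $B_n(x_0)$. Since $1/Q_n=o(\pi_n)$, for $n\notin U$ we get
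\begin{align*}
w_{2,n}(x_0)&\le\bar\pi_n+\gamma_n(U)+n_*/Q_n=o(\Lambda_n),\\
\int_{B_n(x_0)}w_{2,n}\,d\nu&\ge\Lambda_n/2-Cn_*/Q_n=(1/2-o(1))\Lambda_n .
\end{align*}
Thus $\hat f_{2,n}(x_0)\to\eta/4$ along these rounds. Also $w_{1,n}(x_0)\to1$ and $\nu(B_n(x_0))\to0$, so $\hat f_{1,n}(x_0)\to\eta/2$. The other estimates tend to zero. For some deterministic $N$, the event
\[
\mathcal E=\{\hat i_n(x_0)=1\text{ for all }n\ge N,\ n\notin U\}
\]
therefore has positive $P'$-probability.

On $\mathcal E$ the two rules use the same selection probabilities from round $N$ on. In each earlier round, the likelihood ratio of the original rule to the modified one is at least $\pi_N$. Applying this at finite horizons and passing to the limit gives $P(\mathcal E)\ge\pi_N^NP'(\mathcal E)>0$. Finally, $\int f^*d\mu\ge1/2$, so \eqref{reward} gives $\limsup R_n(\delta_\pi)\le\eta$ almost surely on $\mathcal E$.
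\end{proof}

\begin{lemma}\label{segment}
Let the first coordinate of $x_0$ lie in $[1/4,3/4]$. For $k\ge2$, let $\nu_k$ be the uniform law on the segment $x_0+[-2^{-k},2^{-k}](1,0,\ldots,0)$. Then $\int_{B_n(x_0)}\sigma_n\,d\nu_k\ge c$ for all large $k$ and all $n\in N_k$.
\end{lemma}

\begin{proof}
The segment crosses the whole bin $B_n(x_0)$. Let $t\in[0.2,0.8]$ be the first coordinate of the center of this bin. Of any two consecutive integers $m$, at least one has $mt$ within $0.4$ of an integer. If also $m\ge0.9m_n$, grid $m$ has a point within $4h_n/9$ of $t$. It then separates from $x_0$ a part of the segment that lies in $B_n(x_0)$ and has length at least $h_n/18$, hence $\nu_k$-mass at least $1/72$. At least $cn$ rounds with $0.9m_n\le m_j\le0.95m_n$ use such a grid. Apply \eqref{fresh}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}(b)}]
By \eqref{AY}, $Q_n\ge2^k$ for $n\in N_k$ and large $k$. Splitting the sum at $j=2^{k/2}$ gives
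\[
\bar\pi_n\le\tau_k:=2^{-k/2}+\pi_{\lceil2^{k/2}\rceil}.
\]
If (E) fails, Cauchy condensation gives $\sum_k\tau_k<\infty$. Choose a summable sequence $\lambda_k$ with $\tau_k=o(\lambda_k)$. Let $x_0$ be the center of the cube and $\nu=\mathrm{Leb}+\sum_k\lambda_k\nu_k$. Lemma \ref{segment} gives $\Lambda_n\ge c\lambda_k$ on $N_k$, so Lemma \ref{trap} applies with $U=\emptyset$.
\end{proof}

For example, take $d=1$, no delays, $a=1/6$ and $\pi_n\sim n^{-1/4}$, one of the pairs of rates simulated by \citet{arya2020}. Then $\nu=\mathrm{Leb}$ already gives $\Lambda_n\ge ch_n$ and $\bar\pi_n=o(h_n)$. The rule fails for a uniform covariate mixed with one atom.

The next proof uses three coordinates in turn. Two of them stay extremely close to fixed fractions while the third moves on to a new fraction. This staggering is modeled on the singular vectors of \citet{khintchine1926}.

\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
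Here $Q_n\sim nP(d_1<\infty)$, so (F) holds and $\gamma_{j,n}\le C/n$. We choose increasing primes $q_s\ge2^s$, fractions $\rho_s$ with reduced denominator $q_s$, and increasing integers $L_s$ such that
\begin{enumerate}[(i)]
\item $L_s\ge q_{s+1}^2$, and $\bar\pi_n\le1/(q_sq_{s+1})$ whenever $m_n>L_s$;
\item $[\rho_{s+3},\rho_{s+3}+1/q_{s+3}]\subset(\rho_s,\rho_s+\Delta_s)$, where $\Delta_s=1/(2q_sL_{s+1})$.
\end{enumerate}
Start with $q_1,q_2,q_3$, with $\rho_1,\rho_2,\rho_3\in(1/4,1/2)$, and with $L_1$. At stage $s$, choose $L_{s+1}$ to satisfy (i), which involves only $q_{s+1}$ and $q_{s+2}$. This fixes $\Delta_s$. Then choose $q_{s+3}$ and $\rho_{s+3}$ to satisfy (ii).

For $e=1,2,3$, let coordinate $e$ of $x_0$ be the limit of $\rho_s$ along $s\equiv e\pmod 3$. It lies in $(\rho_s,\rho_s+\Delta_s)$ for all such $s$. Any other coordinates equal $1/2$. For $s\equiv e$, obtain $y_s$ from $x_0$ by changing coordinate $e$ to $\rho_s-\Delta_s$. A fraction $l/m\ne\rho_s$ is at distance at least $1/(q_sm)$ from $\rho_s$. Consequently,
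\begin{equation}\label{separate}
\text{for }m\le L_{s+1},\text{ grid }m\text{ separates }y_s\text{ from }x_0\text{ if and only if }q_s\mid m .
\end{equation}

Let $U$ consist of the rounds with $L_s<m_n\le L_{s+1}$ and $q_sq_{s+1}\mid m_n$ for some $s$. Suppose $n\in N_k$ and $L_s<m_n\le L_{s+1}$. By Lemma \ref{count}(a) in the appendix and $1/a>1$,
\[
\frac{|U\cap[1,n]|}{n}\le\frac{C}{q_sq_{s+1}}+C\tau_k,\qquad
\tau_k=\sum_{t:\,L_{t+1}\le2^{k+1}}\frac{2^{-k}L_{t+1}}{q_tq_{t+1}} .
\]
Since $\sum_k\tau_k\le4\sum_t1/(q_tq_{t+1})<\infty$, the set $U$ has density zero. By (i), the same upper bound holds for $\bar\pi_n+\gamma_n(U)$. Choose summable $\lambda_k>0$ with $\tau_k=o(\lambda_k)$, and set
\[
\nu=\mathrm{Leb}+\sum_k\lambda_k\nu_k+\sum_tt^{-2}\D_{y_t}.
\]
If $n\notin U$, then $q_t\nmid m_n$ for some $t\in\{s,s+1\}$, and \eqref{separate} gives $y_t\in B_n(x_0)$. As $m_n>q_t^2$, at least $cn/q_t$ rounds $j\le n/2$ have $q_t\mid m_j$ when $n$ is large. So $\sigma_n(y_t)\ge c/q_t$ by \eqref{separate} and \eqref{fresh}. Together with Lemma \ref{segment}, this gives
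\[
\Lambda_n\ge c\lambda_k+\frac{c}{(s+1)^2q_{s+1}} .
\]
Because $q_s\ge2^s$, the hypothesis of Lemma \ref{trap} holds.
\end{proof}

\subsection{Effects of the delays}

Condition (F) distinguishes late rewards from lost ones. For deterministic nondecreasing delays it is equivalent to $d_j=o(j)$. It thus fails for $d_j=j/100$, although $Q_n\sim n/1.01$. If instead $d_j=0$ with probability $j^{-1/2}$ and $d_j=\infty$ otherwise, then (F) holds, although $Q_n\sim2\sqrt n$. In this second case, $\delta_\pi$ is universally consistent for $d=1$, $a<1/2$ and $\pi_n\sim1/\log n$. So no lower bound on $Q_n$ characterizes universal consistency.

When (F) fails, there are long periods whose own rewards barely affect the estimates. We arrange for a poor arm to become overestimated just as each such period begins.

\begin{proof}[\textbf{Proof of Theorem \ref{main}(a)}]
It suffices to treat $d=1$, since the construction can be placed on an edge of the cube. Fix $\theta$ such that $\phi_n=\gamma_n([\theta n,n))$ has lower limit zero. For an integer $0\le t\le(1-\theta)n$ and $n\le j<n+t$, Assumption 3 gives $g_{j,n+t}\le g_{j-t,n}$. Also $Q_{n+t}\ge Q_n$. Hence
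\begin{equation}\label{stall}
\gamma_{n+t}([n,n+t))\le\phi_n .
\end{equation}
Put $\beta_s=1/s!$ and $M_0=1$. Choose rounds $n_s$ successively so that $M_s:=m_{n_s}>2M_{s-1}$ and
\begin{equation}\label{sparse}
\phi_{n_s}+h_{n_s}+\sup_{n\ge n_s}\bar\pi_n+(2M_{s-1})^{1/a}/Q_{n_s}\le\beta_s/s .
\end{equation}
Let $z_s=\frac12-\frac1{2M_s}$ and $y_s=\frac12-\frac1{4M_s}$, and take
\[
\mu\propto\D_{1/2}+\mathrm{Leb}+\sum_s\beta_s(\D_{y_s}+\D_{z_s}).
\]
Let $f_1=0$ on $[0,1/2)$ and $f_1=3/4$ on $[1/2,1]$. Let $f_2=1$ at the points $y_s$ and $f_2=1/4$ elsewhere. Any further arms have mean zero.

By Lemma \ref{fluid}, almost surely and for all large $n$, arm 2 is greedy on every bin contained in $[0,1/2)$, and arm 1 on every bin contained in $[1/2,1]$. When $m_n$ is even, every bin is of one of these types. The rounds with even $m_j$ have density $1/2$. Their $\gamma_n$-weight also tends to $1/2$, by the mixture representation of $\gamma_n$ and $Q_n\to\infty$. So eventually
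\[
w_{1,n}(1/2)\ge1/3,\qquad w_{2,n}\ge1/3\ \text{ on }[0,1/2).
\]
The first bound and the atom at $1/2$ give $\tilde f_{1,n}(1/2)\to3/4$.

For even $m_n$, the bin $B_n(1/2)$ contains no $y_s$ or $z_s$. For odd $m_n$, it contains $z_s$ exactly when $m_n\le M_s$, and $y_s$ exactly when $m_n\le2M_s$. No grid $m\le M_s$ separates $y_s$ from $z_s$, so $w_{2,n}(y_s)=w_{2,n}(z_s)$ while $m_n\le M_s$. It follows that $\tilde f_{2,n}(1/2)\le5/8$ unless $m_n\in\bigcup_s(M_s,2M_s]$. Outside these ranges, arm 1 is eventually greedy at $1/2$.

For large $s$, arm 1 is therefore greedy at $1/2$ in every round $j$ with $(2M_{s-1})^{1/a}<j<n_s$. By \eqref{stall} and \eqref{sparse},
\[
w_{2,n}(1/2)\le\beta_s/s\qquad\text{for }n_s\le n\le(2-\theta)n_s .
\]
Take $n$ in this range with $m_n$ odd and $m_n>M_s$. Since $m_n\le2M_s$, the bin $B_n(1/2)$ contains $y_s$ but not $z_s$. Before $\mu$ is normalized, $y_s$ contributes at least $\beta_s/3$ to $\int_{B_n(1/2)}w_{2,n}\,d\mu$. All other points contribute at most $\beta_s/s+h_n+2\sum_{t>s}\beta_t=O(\beta_s/s)$. Hence $\tilde f_{2,n}(1/2)=1-O(1/s)$, and arm 2 is greedy at $1/2$.

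This happens in $(1-\theta+o(1))n_s/2$ of the first $2n_s$ rounds. Arm 2 loses $1/2$ at the atom $1/2$, so \eqref{reward} completes the proof.
\end{proof}

\section{Conclusion}

With one covariate and under Assumptions 1--3, the theorem of \citet{arya2020} extends to all covariate laws and all bounded mean rewards exactly when (E) and (F) hold. With three or more covariates it has no such extension, even in the undelayed setting of \citet{yang2002}. For $d=2$ we have shown that (E) and (F) are necessary, but we have not found the exact condition. Delays that violate Assumption 3 also remain open.

The obstruction is that successive grids are not nested, and it can be avoided. If $m_n$ is rounded down to a power of two, then $w_{i,n}$ is constant on each current bin. So $\tilde f_{i,n}$ is the conditional expectation of $f_i$ given the bin, and it converges to $f_i$ in $L_1(\mu)$ by martingale convergence. The proof of Theorem \ref{one}(a) then gives universal consistency in every dimension, without (E) or (F). Changing the bin width by a factor of at most two can thus decide whether the rule is universally consistent.

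\appendix
\section{Appendix}

We use the following standard facts on the line. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence, for finite measures $\mu$ and $\nu$, the union of the nondegenerate intervals $J$ with $\nu(J)>\lambda\mu(J)$ has $\mu$-measure at most $2\nu(\mathbb R)/\lambda$. This maximal inequality implies that, for bounded Borel $f$ and $\mu$-almost every $x$,
\begin{equation}\label{diff}
\inf_{J\ni x}\frac{\mu(J)}{|J|}>0,\qquad
\lim_{h\to0}\ \sup_{J\ni x,\ |J|\le h}\frac1{\mu(J)}\int_J|f-f(x)|\,d\mu=0,
\end{equation}
where $J$ ranges over nondegenerate subintervals of $[0,1]$.

\subsection{Proof of Theorem \ref{one}}\label{app:one}

The greedy arm loses at most $\min\{1,2\max_i|\hat f_{i,n}(x)-f_i(x)|\}$ at $x$. The bins of mass less than $ch_n^d$ have total mass at most $c$. By Lemma \ref{fluid} and \eqref{reward}, it suffices to show that the average of $\int|\tilde f_{i,n}-f_i|\,d\mu$ over $n\in N_k$ tends to zero. In case (a) this follows from uniform continuity.

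In case (b), fix $\eta\in(0,1)$ and a continuous $\bar f$ such that $S=|f_i-\bar f|$ has Lebesgue integral at most $\eta^3$. Put $M=2^{k+1}$. Distinct fractions in $[0,1]$ with denominators at most $M$ are at least $M^{-2}$ apart. Call such a fraction \emph{bad} if it is an endpoint of an interval $J$ with $|J|\ge M^{-2}$ and $\int_JS\,dx>\eta|J|$. These intervals cover a length of at most $2\eta^2$, so there are at most $4\eta^2M^2$ bad fractions.

We count the pairs $(l,m)$ with $m\le M$ and $l/m$ bad according to $g=\gcd(l,m)$. Each $g\le1/\eta$ gives at most $4\eta^2M^2$ pairs, and each larger $g$ gives at most $2(M/g)^2$. The total is at most $C\eta M^2$. Averaged over $n\in N_k$, the bins with a bad endpoint therefore have total mass at most $C\eta$.

Let $B$ be any other bin of a round $n\in N_k$. Each earlier grid $m_j$ divides $B$ into at most two intervals, on which $p_{i,j}$ is constant. Each of them has length at least $M^{-2}$ and shares an endpoint with $B$. The density bounds now give $\int_BSw_{i,n}\,d\mu\le C\eta\int_Bw_{i,n}\,d\mu$. Thus $|\tilde f_{i,n}-f_i|\le C\eta+S+o(1)$ on $B$, uniformly over such bins. The average error is at most $C\eta+o(1)$, and $\eta$ is arbitrary. \qed

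\subsection{A probability bound for the histogram estimates}\label{app:fluid}

We use Bernstein's inequality for martingales \citep[see][]{pena1999}. Suppose that martingale differences satisfy $\E(|\zeta_j|^k\mid\mathcal F_{j-1})\le k!\,v_jK^{k-2}/2$ for all $k\ge2$, with constants $v_j$ and $K$. Then
\[
P\Big(\Big|\sum_j\zeta_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(\sum_jv_j+Kt)}\Big).
\]

\begin{proof}[Proof of Lemma \ref{fluid}]
If $p_{i,j}\ge\pi_j$ for $j>n_0$, then $w_{i,n}\ge\pi_n(1-n_0/Q_n)$. This proves the first claim.

Fix $n$, an arm $i$ and a bin $B$ with $\mu(B)\ge ch_n^d$. Let $\mathcal F_j$ contain all variables of the first $j$ rounds, whether revealed or not. Set $Z_j=Y_{i,j}I\{I_j=i,\ X_j\in B,\ j+d_j\le n-1\}$. By independence and Assumption 1,
\[
\E(Z_j\mid\mathcal F_{j-1})=g_{j,n}\int_Bf_ip_{i,j}\,d\mu,\qquad
\E(|Z_j|^k\mid\mathcal F_{j-1})\le k!\,C^kg_{j,n}\mu(B).
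\]
Centering changes only the constant $C$. So for $0<\eta<1$,
\[
P\Big(\Big|\frac1{Q_n}\sum_{j<n}Z_j-\int_Bf_iw_{i,n}\,d\mu\Big|\ge\eta\pi_n\mu(B)\Big)\le2\exp(-c'\eta^2\pi_n^2Q_nh_n^d).
\]
The same bound holds with $Y_{i,j}$ and $f_i$ replaced by $1$. By \eqref{AY} there are eventually at most $n$ bins, and these bounds are summable over bins and rounds. Since $\int_Bw_{i,n}\,d\mu\ge\pi_n\mu(B)/2$, the Borel--Cantelli lemma, applied for rational $\eta$ and $c$, gives the second claim.
\end{proof}

\subsection{Counting grid points}

\begin{lemma}\label{count}
Let $m_n=\lceil n^a\rceil$. The following hold with $C$ depending only on $a$.
\begin{enumerate}[(a)]
\item At most $Ct/b$ rounds $j\le t$ have $b\mid m_j$.
\item Let $J$ be an interval of length $\Delta$. At most $Ct(\Delta m_t+k^{-2})$ rounds $j\le t$ have a grid point in $J\cap(0,1)$ that is not $k$-simple.
\end{enumerate}
Under Assumption 3, these sets of rounds have $\gamma_n$-weight at most $C/b$ and $C(\Delta m_n+k^{-2})$, respectively.
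\end{lemma}

\begin{proof}
Put $M=m_t$. Each grid $m\le M$ is used in at most $Ct/M$ rounds, which gives (a).

For (b), let $u/b$ be a fraction of least denominator in $J\cap(0,1)$. We may assume $b\le M$. This fraction counts only if $b>k^2$, and then it accounts for at most $Ct/k^2$ rounds by (a). Any other grid point $l/m\in J$ with $m\le M$ satisfies $0<|lb-um|\le\Delta bM$. The integer $lb-um$ has at most $2\Delta bM$ possible values. Each value determines $m$ modulo $b$, leaving at most $2M/b$ choices. So at most $4\Delta M^2$ grids are involved, and (b) follows.

The last assertion holds because $\gamma_n$ is a mixture of uniform laws on initial segments.
\end{proof}

\subsection{A summable bound on the selection bias}\label{app:bias}

We sum distances to a closed set over all scales, in the manner of the Marcinkiewicz integral \citep[Chapter I]{stein1970}.

\begin{proof}[Proof of Lemma \ref{bias}]
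By \eqref{diff} and the theorems of Egorov and Lusin, there are compact sets $K$, of $\mu$-measure arbitrarily close to one, with the following property. For some $c>0$ and $\omega_n\to0$, every $x\in K$ satisfies $\mu(B_n(x))\ge ch_n$ and
\begin{equation}\label{good}
\int_J|f_i-f_i(x)|\,d\mu\le\omega_n\mu(J)
\end{equation}
for all $i$ and all nondegenerate intervals $J\subset B_n(x)$ that meet $K$. Indeed, apply \eqref{diff} at a point of $J\cap K$ and use the uniform continuity of $f_i$ on $K$. It suffices to prove the lemma for almost every $x$ in such a set.

Let $\Delta_-(y)$ and $\Delta_+(y)$ be the distances from $y$ to $K$ on the left and on the right. An infinite distance contributes zero in the definition
\[
e_k(y)=k^{-2}+\sum_{\pm}2^k\Delta_\pm(y)\,I\{\Delta_\pm(y)\le2^{-k}\}.
\]
Summing geometric series gives $\sum_ke_k(y)\le6$ for every $y$.

Fix $x\in K$ and $n\in N_k$, and write $B=B_n(x)$. For $j<n$, grid $m_j$ divides $B$ into at most two intervals, on which $p_{i,j}$ is constant. We bound the contributions of these pieces to $\int_B|f_i-f_i(x)|w_{i,n}\,d\mu$ in three cases.
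\begin{enumerate}
\item A piece $J$ that meets $K$ contributes at most $\omega_n\gamma_{j,n}\int_Jp_{i,j}\,d\mu$, by \eqref{good}.

\item Suppose that $J$ misses $K$ and is cut off at a $k$-simple point. That point is $r_k$, so $n$ is straddling and $b_k\mid m_j$. The set $J\cup H_k$ is an interval containing $x$. By \eqref{good}, the contribution is at most $\omega_n\gamma_{j,n}\{\int_Jp_{i,j}\,d\mu+\mu(H_k)\}$. These rounds have total weight at most $C/b_k$, by Lemma \ref{count}.

\item Suppose that $J$ misses $K$ and is cut off at a point that is not $k$-simple. For $y\in J$, let $z$ be the nearest point of $K$ in the direction of $x$. Then $z$ does not depend on $j$, $|y-z|\le2^{-k}$, and the cut lies in the closed interval between $y$ and $z$. By Lemma \ref{count}, the rounds that put a given $y$ in such a piece have weight at most $Ce_k(y)$. Since $|f_i-f_i(x)|\le1$, these pieces together contribute at most $C\int_Be_k\,d\mu$.
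\end{enumerate}
Adding the contributions and dividing by $\int_Bw_{i,n}\,d\mu$ gives
\[
|\tilde f_{i,n}(x)-f_i(x)|\le\omega_n+\frac{C\omega_nI\{n\text{ is straddling}\}}{b_k\inf_{H_k}w_{i,n}}+\frac{C\int_Be_k\,d\mu}{\int_Bw_{i,n}\,d\mu}.
\]
By Lemma \ref{fluid}, this yields the required inequality for a larger sequence $\omega_n\to0$ and
\[
V_n(x)=C\sum_{i=1}^{\ell}w_{i,n}(x)\frac{\int_{B_n(x)}e_k\,d\mu}{\int_{B_n(x)}w_{i,n}\,d\mu}.
\]
We set $V_n=0$ on finitely many initial blocks.

The function $\psi_n$ is constant on each bin of round $n$. Integrating bin by bin gives $\int\psi_nV_n\,d\mu=C\ell\int\psi_ne_k\,d\mu$. For each $y$, Lemma \ref{count}(a) gives $\sum_{n\in N_k}\psi_n(y)\le C|N_k|$, since $\psi_n(y)$ exceeds one only when it equals $b_k$ and $b_k\mid m_n$. Therefore
\[
\int\sum_k\xi_k\,d\mu\le C\int\sum_ke_k\,d\mu<\infty,
\]
and $\sum_k\xi_k$ is finite $\mu$-almost everywhere.
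\end{proof}

\begin{thebibliography}{99}

\bibitem[Arya and Sriperumbudur(2023)]{arya2023}
Arya, S. and Sriperumbudur, B.~K. (2023). Kernel $\epsilon$-greedy for multi-armed bandits with covariates. arXiv:2306.17329.

\bibitem[Arya and Yang(2020)]{arya2020}
Arya, S. and Yang, Y. (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. \emph{Statist. Probab. Lett.} 164, 108818. arXiv:1902.00819.

\bibitem[Arya and Yang(2021)]{arya2021}
Arya, S. and Yang, Y. (2021). To update or not to update? Delayed nonparametric bandits with randomized allocation. \emph{Stat} 10. arXiv:2005.13078.

\bibitem[Bhattacharjee et~al.(2025)]{bhattacharjee2025}
Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. \emph{Advances in Neural Information Processing Systems} 38.

\bibitem[Blanchard et~al.(2023)]{blanchard2023}
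Blanchard, M., Hanneke, S. and Jaillet, P. (2023). Contextual bandits and optimistically universal learning. arXiv:2301.00241.

\bibitem[Dasgupta(2012)]{dasgupta2012}
Dasgupta, S. (2012). Consistency of nearest neighbor classification under selective sampling. \emph{Conference on Learning Theory}, PMLR 23, 18.1--18.15.

\bibitem[de la Pe\~na(1999)]{pena1999}
de la Pe\~na, V.~H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27, 537--564.

\bibitem[Dud\'ik et~al.(2011)]{dudik2011}
Dud\'ik, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L. and Zhang, T. (2011). Efficient optimal learning for contextual bandits. \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

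\bibitem[Joulani et~al.(2013)]{joulani2013}
Joulani, P., Gy\"orgy, A. and Szepesv\'ari, C. (2013). Online learning under delayed feedback. \emph{International Conference on Machine Learning}.

\bibitem[Khintchine(1926)]{khintchine1926}
Khintchine, A. (1926). \"Uber eine Klasse linearer diophantischer Approximationen. \emph{Rend. Circ. Mat. Palermo} 50, 170--195.

\bibitem[Krishnamurthy et~al.(2021)]{krishnamurthy2021}
Krishnamurthy, S.~K., Hadad, V. and Athey, S. (2021). Adapting to misspecification in contextual bandits with offline regression oracles. \emph{International Conference on Machine Learning}. arXiv:2102.13240.

\bibitem[Qian and Yang(2016)]{qian2016}
Qian, W. and Yang, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. \emph{J. Mach. Learn. Res.} 17.

\bibitem[Simpson(1951)]{simpson1951}
Simpson, E.~H. (1951). The interpretation of interaction in contingency tables. \emph{J. Roy. Statist. Soc. B} 13, 238--241.

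\bibitem[Stein(1970)]{stein1970}
Stein, E.~M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Stone(1977)]{stone1977}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

\bibitem[Woodroofe(1979)]{woodroofe1979}
Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. \emph{J. Amer. Statist. Assoc.} 74, 799--806.

\bibitem[Yang and Zhu(2002)]{yang2002}
Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Ann. Statist.} 30, 100--121.

\end{thebibliography}
\end{document}
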